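# Successive eigenvalue relaxation: the cluster constants of the maximal-angle procedure are factorial

Claude

*Autonomous unpublished manuscript*

Ovtchinnikov & Xanthis estimated the error reduction in one sweep of successive eigenvalue relaxation (SER), with Ritz vectors selected by a maximal-angle procedure. Their estimate contains an unspecified constant $a_m$, which depends on the size $m$ of the eigenvalue cluster. We prove that, when the $m\ge3$ wanted eigenvalues are treated as one cluster and the estimate is required to be uniform over good initial subspaces, the best constant satisfies
$$10^{-m}\,m!\le a_m\le m!.$$
Factorially inefficient sweeps occur for every condition number greater than one, involve no ties, and survive small perturbations. They can occur arbitrarily late if the dimension of the problem is allowed to grow. We also show that, with an unfavourable choice of Ritz vectors at multiple Ritz values, the procedure can overlook a simple, well-separated smallest eigenvalue for a number of sweeps proportional to $m$.

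**Keywords:** eigensolvers with preconditioning; subspace iteration; clustered eigenvalues; selection procedures; lower bounds

## Prolegomena

A method that improves one Ritz vector at a time must decide which vector to treat next. Inside a cluster this is delicate, because a small correction may rotate all the Ritz vectors. A natural safeguard is to remember the vectors already treated and to take the one farthest from their span. This guarantees that the treated vectors form a basis, but convergence depends on how well that basis is conditioned. We ask how bad a basis the iteration itself can produce, and what this costs.

## 1. Introduction

The SER method of Ovtchinnikov & Xanthis (2001) computes the $m$ smallest eigenvalues $\lambda_0\le\dots\le\lambda_{m-1}$ of
$$Au=\lambda Bu,\tag{1.1}$$
where $A$ and $B$ are symmetric positive definite in a scalar product $[\cdot,\cdot]$. A *step* adds the residual of one Ritz vector to the current $m$-dimensional subspace $I^n$ and retains the $m$ lowest Ritz vectors. A *sweep* consists of steps $k=0,\dots,m-1$. At step $k$ the *candidates* are the $k+1$ lowest Ritz vectors. The *maximal-angle procedure* selects the candidate making the largest angle, in $[A\cdot,\cdot]$, with the span of the vectors already selected in that sweep.

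Let $\lambda_i(I)$ be the Ritz values in $I$, and put
$$\Delta(I)=\sum_{i<m}(\lambda_i(I)-\lambda_i),\qquad \Delta_l=\Delta(I^{lm}).$$
Let $\kappa$ bound the condition number of $A$. For a single cluster and $\lambda_{m-1}(I^0)<\lambda_m$, theorem 4.1 of that paper gives $\Delta_{l+1}\le\nu\Delta_l$ and
$$\Delta_{l+1}\le(q+\alpha\nu^l)\Delta_l,\qquad
q=1-\Big(a_m\kappa+\frac{b_m\lambda_m}{\lambda_m-\lambda_0}\Big)^{-1}\frac{\lambda_m-\lambda_{m-1}}{\lambda_m-\lambda_0}\Big(1-\frac{\lambda_{m-1}}{\lambda_m}\Big).\tag{1.2}$$
Here $a_m$ and $b_m$ depend only on $m$. The constants $\alpha$ and $\nu<1$ depend on $m,\kappa,\lambda_0,\lambda_m$ and $1-\lambda_{m-1}(I^0)/\lambda_m$, but not on the dimension. We understand the last dependence as dependence on a positive lower bound, so that the same constants serve for better initial subspaces. No formulae are given for $m>1$, and the proof is deferred to a report which we have not seen.

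Much has since been learnt about related methods. Sharp estimates are known for preconditioned inverse iteration (Knyazev & Neymeyr 2003), for preconditioned steepest descent (Neymeyr 2012) and for its block version (Neymeyr & Zhou 2014). Cluster robust estimates were obtained by Ovtchinnikov (2006) and by Zhou & Neymeyr (2019, 2023). The block methods in these works use all the residuals at once, so the question of selection does not arise. We know of no earlier lower bound for the growth of $a_m$.

The closest antecedent of our construction is the example of Kahan (1966), in which greedy column pivoting conceals exponential ill-conditioning. In our setting the vectors cannot be prescribed freely, since they must be Ritz vectors generated by one fixed pair $A,B$. For linear systems, Oswald (1994) and Sun & Ye (2021) showed that successive relaxation can lose logarithmic and polynomial factors. The loss in a sweep of SER turns out to be factorial.

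In §3 we reduce SER to a matrix model and construct the required sweeps. In §4 we prove the lower bound, and an upper bound that matches it to within an exponential factor. In §5 we give the example of prolonged stagnation.

## 2. Notation

We use coordinates orthonormal in $[A\cdot,\cdot]$, so that angles are Euclidean. Then $A$ and $K=A^{-1}B$ are symmetric positive definite matrices. Conversely, any two such matrices define a problem (1.1), with $[u,v]=A^{-1}u\cdot v$. The eigenvalues of $K$ are $1/\lambda_i$, and the residual of a Ritz pair $(\lambda,u)$ is $A(u-\lambda Ku)$. Coordinate vectors are denoted by $e_0,e_1,\dots$. We put
$$\eta(\kappa)=\frac{\kappa-1}{2\sqrt\kappa},\qquad \Phi_m=\frac12\prod_{k=1}^{m-2}\Big(1+\frac k{10}\Big)\ge 25\cdot10^{-m}\,m!.$$

Convergence of unit eigenvectors is understood up to sign. For a multiple limiting eigenvalue it means that all limit points lie in the eigenspace. We often use the following consequence of block elimination.

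*Separation principle.* Consider symmetric matrices $\begin{pmatrix}P&Q\\Q^T&D\end{pmatrix}$ with $P\to P_*$, $Q$ bounded and $D^{-1}\to0$. The eigenvalues that stay bounded, and their eigenvectors, converge to those of $P_*$.

## 3. A matrix model of SER

Fix $\kappa>1$. The *data* of the model are a symmetric $m\times m$ matrix $\Lambda$, a matrix $R$ with $m$ columns, and a symmetric matrix $T$ with spectrum in $[1,\kappa]$. A step takes a unit eigenvector $x$ of $M=\Lambda+R^TR$ and sets
$$z=\frac{TRx}{|TRx|},\qquad g=R^Tz,\qquad R'=R-zg^T,\qquad M'=M-gg^T.\tag{3.1}$$
A finite run of steps is *regular* if each $x$ belongs to a simple eigenvalue and $Rx\ne0$. With the positions of these eigenvalues in the spectrum fixed, a regular run depends continuously on its data.

A sweep with matrices $M_k$ and selected vectors $x_k$ is *strict* if, for each $k$:

- $x_k$ belongs to a simple eigenvalue among the $k+1$ smallest of $M_k$;
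- every unit eigenvector for another of these eigenvalues is strictly closer than $x_k$ to $\operatorname{span}\{x_i\}_{i<k}$.

Strictness is preserved by small perturbations.

**Lemma 3.1.** *Given a regular run and $0<\lambda_0<\lambda_m$, there are, for large $t$, problems (1.1) with these two eigenvalues and with the spectrum of $A$ in $[1,\kappa]$, and runs of SER on them, with the following properties as $t\to\infty$. At every stage the Ritz values tend to $\lambda_0$, the Ritz vectors converge to the eigenvectors of $M$, and $t\Delta\to c\|R\|_F^2$ for one constant $c>0$. For large $t$, strict sweeps become sweeps of the maximal-angle procedure.*

*Proof.* Put $\Lambda_t=\mathrm{Id}+\Lambda/t$ and
$$A=\mathrm{Id}\oplus T,\qquad K=\lambda_m^{-1}\mathrm{Id}+b\,(\Lambda_t^{-1}\oplus0),\qquad U(R)=\begin{pmatrix}\Lambda_t^{1/2}\\ t^{-1/2}R\end{pmatrix},$$
where $b>0$ makes the largest eigenvalue of $K$ equal to $1/\lambda_0$. We have $U^TU=\mathrm{Id}+M/t$ and $U^T(\Lambda_t^{-1}\oplus0)U=\mathrm{Id}$. Hence the Ritz vectors in the range of $U$ are the vectors $Ux$ with $Mx=\theta x$, and the Ritz values are $\varphi(\theta/t)$, where
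$$\varphi(s)=\big(\lambda_m^{-1}+b/(1+s)\big)^{-1}.$$
The wanted eigenvalues arise in the same way from the eigenvalues of $\Lambda$.

The residual of $Ux$ is a non-zero multiple of $(-t^{-1/2}\Lambda_t^{-1/2}R^TRx,\ TRx)$. Modulo the range of $U$, this is a multiple of $(0,z)$, where
$$z\parallel (T+t^{-1}R\Lambda_t^{-1}R^T)Rx,\qquad |z|=1.\tag{3.2}$$
The vector $(0,z)$ is an eigenvector for the largest eigenvalue $\lambda_m$ of (1.1), so it is the one discarded. The new subspace is therefore exactly the range of $U(R-zz^TR)$. As $t\to\infty$, (3.2) tends to (3.1). The assertions follow by continuity, using $\operatorname{tr}M-\operatorname{tr}\Lambda=\|R\|_F^2$. ∎

An *ideal sweep* consists of a symmetric matrix $S$, unit vectors $x_k$ and vectors $g_k$, $0\le k<m$, such that $x_k$ is an eigenvector for a simple eigenvalue of
$$M_k=S+\sum_{j\ge k}g_jg_j^T,$$
and
$$g_k\cdot x_k\ne0,\qquad g_j\cdot x_k=0\quad(j>k).\tag{3.3}$$

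An ideal sweep can be placed in front of a given run. Suppose that $S$ is positive semidefinite with simple positive eigenvalues, and that a regular run on $\ker S$ is given. We *enlarge* this run to $\mathbb R^m$ by a direct sum, giving each eigenvector $y$ of $S$ outside $\ker S$ the data $(0,(1,1)^T,\operatorname{diag}(1,\kappa))$. Steps on these vectors $y$ may be inserted anywhere. They are always defined, because both entries of the corresponding column remain non-zero. Hats denote the matrices of the enlarged run.

**Lemma 3.2.** *In this situation there are, for large $\tau$, regular runs with the following properties as $\tau\to\infty$. In the first $m$ steps, $M=\tau^2M_k+O(1)$ and the selected vectors tend to $x_k$. Afterwards $M=\tau^2S+\hat M+o(1)$, the matrix $R$ tends to $\hat R$ padded with zero rows, and the selected vectors tend to those of the enlarged run.*

*Proof.* Choose $\sigma\in[1,\kappa]$ outside the spectrum of $\hat T$. Let $T=\sigma\,\mathrm{Id}\oplus\hat T$, where the new summand has an orthonormal basis $z_0,\dots,z_{m-1}$. Take
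$$\Lambda=\tau^2S+\hat\Lambda,\qquad R_0=\tau\sum_jz_jg_j^T+F_0,$$
where $F_0$ has its range in the space of $\hat T$. We claim that
$$R_k=\tau\sum_{j\ge k}z_jg_j^T+F_k+O(\tau^{-1}),\qquad F_{k+1}=F_k-\sigma^{-1}\hat TF_k\frac{x_kg_k^T}{g_k\cdot x_k}.$$
If this holds for $k$, then $M=\tau^2M_k+O(1)$ has an eigenvector $x=x_k+O(\tau^{-2})$. By (3.3), $R_kx=\tau(g_k\cdot x_k)z_k+F_kx_k+O(\tau^{-1})$. Thus, up to a common sign,
$$z=z_k+\frac{\hat TF_kx_k}{\sigma\tau\,g_k\cdot x_k}+O(\tau^{-2}),\qquad g=\tau g_k+O(\tau^{-1}),$$
which gives the claim for $k+1$.

The map $F_k\mapsto F_{k+1}$ is invertible, because $x_kg_k^T/(g_k\cdot x_k)$ is a projector and $\mathrm{Id}-\hat T/\sigma$ is invertible. Choose $F_0$ so that $F_m$ is the initial $\hat R$. The remaining assertions follow step by step from the separation principle and the simplicity of the positive eigenvalues of $S$. ∎

Let $S_k$ denote the leading block of order $k+1$ of a symmetric matrix $S$. We call $S$ *pivoted* if each $S_k$ has a simple eigenvalue whose unit eigenvector $\bar x_k$, padded with zeros, satisfies:

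(i) $|\bar x_k\cdot e_k|>|w\cdot e_k|$ for every unit eigenvector $w$ of $S_k$ for another eigenvalue;

(ii) $S\bar x_k\cdot e_{k+1}\ne0$, unless $k$ is the last index.

The $\bar x_k$ form a triangular basis. We put $\omega(S)=|v|^2$, where $v\cdot\bar x_0=1$ and $v\cdot\bar x_k=0$ for $k>0$.

Given $\beta_k>0$, let $x_k$ be a unit eigenvector of $S_k+\beta_ke_ke_k^T$ with eigenvalue $\theta_k$ and $x_k\cdot e_k\neq0$. Let $P_{>k}$ be the projector onto the coordinates beyond $k$, and put
$$g_k=\sqrt{\beta_k}\,e_k-\frac{P_{>k}Sx_k}{\sqrt{\beta_k}\;x_k\cdot e_k}.\tag{3.4}$$
Then (3.3) holds, and substitution gives $M_kx_k=(S+g_kg_k^T)x_k=\theta_kx_k$.

**Lemma 3.3.** *Let $S$ be pivoted. Take all $\beta_k=\beta$ and $x_k$ near $\bar x_k$. As $\beta\to0$, the $k+1$ lowest eigenpairs of $M_k$ converge to those of $S_k$. For small $\beta$, (3.4) defines a strict ideal sweep.*

*Proof.* By (ii), the vectors $\sqrt\beta\,g_j$, $k\le j\le m-2$, converge to a basis of $\operatorname{span}\{e_j\}_{j>k}$, while $g_{m-1}\to0$. The separation principle gives the first assertion. Since $\operatorname{span}\{x_i\}_{i<k}=\operatorname{span}\{e_i\}_{i<k}$, strictness follows from (i). ∎

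The next lemma is the source of the factorial. Most of $e_k$ is divided equally among many eigenvectors of $S_k$. An eigenvector with last component of order $k^{-1/2}$ can then have the largest one.

**Lemma 3.4.** *For $n\ge2$ there is a pivoted matrix of order $n$ with $\omega>\prod_{k=1}^{n-1}(1+k/10)$.*

*Proof.* Put
$$w_r=(1+2^r/5)^{-1},\qquad \ell_0=1,\qquad \ell_{r+1}=\ell_r\frac{1+w_r}{1-w_r}.$$
Let $x_0=y_0=e_0$ and $\psi_0=1$. For $1\le k<n$ with $2^r\le k<2^{r+1}$, let $s_k=\sqrt{w_r}$, $c_k=\sqrt{1-w_r}$ and
$$x_k=c_ky_{k-1}+s_ke_k,\qquad y_k=-s_ky_{k-1}+c_ke_k.\tag{3.5}$$
Put $\psi_k=(-1)^k\ell_r$, and define $\theta_k$ by $\psi_{k-1}=c_k^2\theta_k+s_k^2\psi_k$. The vectors $x_1,\dots,x_k,y_k$ are orthonormal. By the definition of $\theta_k$, the matrices
$$S_k^0=\sum_{i=1}^k\theta_ix_ix_i^T+\psi_ky_ky_k^T$$
are the leading blocks of one matrix $S^0$.

For $k=1$ and for $2^r<k<2^{r+1}$ we have $\theta_k=(-1)^{k-1}\ell_{r+1}$. For $k=2^r\ge2$ we have $\ell_{r-1}<|\theta_k|<\ell_{r+1}$. In that case $|\theta_k|\neq\ell_r$, since equality would require $1/w_r-1/w_{r-1}=1$. It follows that $\theta_i=\psi_k$ implies $i<k$. It also follows that $\psi_k$ has multiplicity at least $\max\{1,2^{r-2}\}$ in $S_k^0$.

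We now split the multiple eigenvalues. If a value $\theta$ occurs $p$ times among the $\theta_i$, choose a symmetric matrix $J_\theta$ of order $p+1$ such that:

- its spectrum is simple, and all its unit eigenvectors have last component $\pm(p+1)^{-1/2}$;
- its leading block $D_\theta$ of order $p$ is diagonal with distinct entries.

To obtain it, write a diagonal matrix with distinct entries in an orthonormal basis ending with the normalized vector of ones, and diagonalize the leading block. The entries of $D_\theta$ are distinct by strict interlacing.

There is a symmetric $S^1$ whose compression to the vectors $\{x_i:\theta_i=\theta\}$ is $D_\theta$, and whose compression to these vectors followed by $y_k$ is $J_\theta$ whenever $\psi_k=\theta$. Indeed, construct $S^1$ one row at a time. In row $k$, each number $x_i\cdot S^1e_k$, $1\le i<k$, is subject to at most one condition, because $\theta_k\ne\psi_k$. The two remaining unknowns $y_{k-1}\cdot S^1e_k$ and $e_k\cdot S^1e_k$ can give any values to $x_k\cdot S^1x_k$ and $y_k\cdot S^1y_k$, because $c_ks_k\ne0$.

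Let $S=S^0+\varepsilon S^1$ with $\varepsilon\to0$. By first-order perturbation theory, $S_k$ has a simple eigenvalue whose eigenvector tends to $x_k$. Its squared last component tends to $w_r$. For the eigenvectors arising from $\psi_k$, the limit is at most
$$\frac{1-w_r}{\max\{1,2^{r-2}\}}<w_r.$$
For all other eigenvectors it is zero. Hence (i) holds for small $\varepsilon$.

The limiting vector $v$ is $y_{n-1}/(y_{n-1}\cdot e_0)$, so $\omega\to\prod s_k^{-2}$, and $s_k^{-2}>1+k/10$. Finally, arbitrarily small changes of the entries $(k,k+1)$ and $(k+1,k)$, made successively, secure (ii). ∎

To make use of this growth, the first step must account for nearly all the progress of the sweep.

**Lemma 3.5.** *For $m\ge3$ there is a strict ideal sweep in $\mathbb R^m$ such that, with $\{v_k\}$ the basis dual to $\{x_k\}$,*
$$(g_0\cdot x_0)^2|v_0|^2>\Phi_m\sum_k|g_k|^2.$$

*Proof.* Put $o=(3e_0+4e_1)/5$ and $o'=(4e_0-3e_1)/5$. Let $S'$ be the matrix of lemma 3.4 of order $m-1$, acting on the basis $o',e_2,\dots,e_{m-1}$, with $S'o=0$. We apply (3.4) to
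$$S=S'+oe_2^T+e_2o^T-\zeta oo^T,\qquad \beta_0=\zeta/3,\qquad \beta_k=\beta\quad(k\ge1).$$
We let first $\zeta\to\infty$ and then $\beta\to0$. Take $x_0=e_0$, let $x_1$ tend to $o$, and for $k\geq2$ let $x_k$ tend to the vector $\bar x_{k-1}$ of $S'$.

Let $k\ge1$. The term containing $\zeta$ does not contribute to $P_{>k}Sx_k$, so $g_k$ converges as $\zeta\to\infty$. Hence $M_k+\zeta oo^T$ converges. The lowest eigenvector of $M_k$ tends to $o$, and the others tend to those of the limiting compression to $o^\perp$.

In the iterated limit $P_{>1}Sx_1$ tends to $e_2$, and the later vectors $P_{>k}Sx_k$ tend to those of $S'$. As in lemma 3.3, the candidates at step $k$ therefore tend to $o$ and the eigenvectors of $S'_{k-1}$. At step 1 their distances from $\operatorname{span}\{e_0\}$ are $4/5$ for $o$ and $3/5$ for $o'$. At later steps $o$ lies in the span of the selected vectors, and (i) applies. These steps are thus strict.

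At step 0 we have $\theta_0=(1/3-9/25)\zeta+O(1)\to-\infty$. The second eigenvalue of $M_0\ge S$ is bounded below. So $x_0$ belongs to the simple smallest eigenvalue.

Finally, $(g_0\cdot x_0)^2=\zeta/3$ and $\zeta^{-1}\sum|g_k|^2\to 1/3+3(12/25)^2$. The conditions $v_0\cdot e_0=1$ and $v_0\cdot x_1=0$ give $v_0\cdot o'\to5/4$, so $|v_0|^2\to\frac{25}{16}\omega(S')$. The lemma follows from $\omega(S')>2\Phi_m$ and
$$\frac{25/48}{1/3+432/625}>\frac12.\qquad∎$$

## 4. Convergence estimates

We first give the lower bound.

**Theorem 4.1.** *Let $m\ge3$, $\kappa>1$, $0<\lambda_0<\lambda_m$, $\varepsilon>0$ and an integer $l\ge0$ be given. There are a problem (1.1) with these $\kappa,\lambda_0,\lambda_m$, and a subspace with $\lambda_{m-1}(I^0)<\lambda_0+\varepsilon$, for which the maximal-angle procedure gives*
$$\Delta_{l+1}>\Big(1-\frac1{1+\eta(\kappa)^2\Phi_m}\Big)\Delta_l.\tag{4.1}$$
*In the first $l+1$ sweeps every selected Ritz value is simple and every selection is unique. Inequality (4.1) persists under sufficiently small perturbations of the problem and of $I^0$.*

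*Proof.* Write $\eta=\eta(\kappa)$. The matrix $\operatorname{diag}(1,\kappa)$ turns the vector $(\sqrt\kappa,1)$ through the angle $\arctan\eta$. Let $T$ be a direct sum of $m$ copies of it. There is then an orthonormal basis $\{z_k,w_k\}_{k<m}$ with $T(z_k+\eta w_k)\parallel z_k$.

Take the ideal sweep of lemma 3.5 and put
$$F=\eta\sum_j(g_j\cdot x_j)w_jv_j^T,\qquad R_k=F+\sum_{j\ge k}z_jg_j^T,\qquad \Lambda=S-F^TF.$$
Then $\Lambda+R_k^TR_k=M_k$. By (3.3),
$$R_kx_k=(g_k\cdot x_k)(z_k+\eta w_k),\qquad R_k^Tz_k=g_k.$$
Thus $R_0,\dots,R_m$ is a regular strict sweep of the model (3.1), and
$$\|R_m\|_F^2\ge\eta^2(g_0\cdot x_0)^2|v_0|^2>\eta^2\Phi_m\big(\|R_0\|_F^2-\|R_m\|_F^2\big).$$

Now apply lemma 3.2 $l$ times, with the strict ideal sweep $S=0$, $x_k=e_k$, $g_k=(k+1)e_k$. This gives $l+1$ strict sweeps, the last of which satisfies the same inequality. Lemma 3.1 turns them into the required run of SER.

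At each step of that run the selection is strict, the augmented subspace has dimension $m+1$, and the discarded Ritz value is separated from the others. The run therefore depends continuously on the problem and on $I^0$. ∎

For instance, with $\kappa=2$ and a cluster of 35 eigenvalues, a complete sweep may remove less than $10^{-12}$ of the error.

The next theorem shows that the loss cannot be essentially greater. It uses the familiar asymptotic reduction of an eigensolver to steepest descent for a linear system.

**Theorem 4.2.** *Given $m,\kappa,\lambda_0,\lambda_m$ and $\gamma,\delta>0$, there is $\varepsilon_0>0$ with the following property. For every problem with these data and $1-\lambda_{m-1}/\lambda_m\ge\gamma$, and however ties are resolved, $\Delta_l\le\varepsilon_0$ implies*
$$\Delta_{l+1}\le\Big(1-\frac1{1+\mathrm e\,m!\,\eta(\hat\kappa)^2}+\delta\Big)\Delta_l,\qquad \hat\kappa=\frac{\kappa}{1-\lambda_{m-1}/\lambda_m}.$$

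*Proof.* Suppose not, and take a sequence of violating sweeps $I_0,\dots,I_m$ with $\varepsilon^2=\Delta(I_0)\to0$. We pass to subsequences freely. All estimates below are independent of the dimension.

Put $\mu_i=1/\lambda_i$. Identify the wanted invariant subspace $V$ with $\mathbb R^m$, so that $K_V=K|_V=\operatorname{diag}(\mu_i)$. If $\Theta$ denotes the principal angles between $I$ and $V$, then
$$\sum_{i<m}\big(\mu_i-1/\lambda_i(I)\big)\ge(\mu_{m-1}-\mu_m)\|\sin\Theta\|_F^2.$$
Hence $I_k$ is the graph of a small operator $E_k:V\to V^\perp$. Write $|w|_\mu^2=w\cdot(\mu-K)w$ on $V^\perp$. The sum of the Ritz values is $\operatorname{tr}[(K_V+E_k^TKE_k)^{-1}(\mathrm{Id}+E_k^TE_k)]$. Expanding it gives
$$\Delta(I_k)=\sum_{i<m}\mu_i^{-2}|E_ke_i|_{\mu_i}^2+O(\|E_k\|^4).$$
In particular, $\|E_k\|=O(\varepsilon)$.

We may assume that $K_V\to K_*$, and we let $\hat\kappa$ denote its limiting value. Define positive semidefinite quadratic forms $Q_k$, block diagonal with respect to the eigenspaces of $K_*$, by
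$$Q_k(\xi)=\lim\varepsilon^{-2}\mu^{-2}|E_k\xi|_\mu^2\quad\text{when }K_*\xi=\mu\xi.$$
Then $\operatorname{tr}Q_k=\lim\Delta(I_k)/\varepsilon^2$. The selected unit vectors converge to eigenvectors $x_k$ of $K_*$.

Let $u=\xi+E_k\xi$ be selected, with Ritz value $1/\tilde\mu$, and put $w=(\tilde\mu-K)E_k\xi$. The Galerkin condition gives $(\tilde\mu-K)u=w-E_k^Tw$. If $w=0$, then $Q_{k+1}=Q_k$ and $Q_k(x_k)=0$. Otherwise the residual is, modulo $I_k$, parallel to
$$z=A_\perp w+O(\varepsilon|w|)\in V^\perp.$$
Here $A$ is scaled to have spectrum in $[1,\kappa]$, and $A_\perp$ is its compression to $V^\perp$.

The range of $E_{k+1}-E_k$ lies in $\operatorname{span}\{z\}$. Each new Ritz vector $\xi'+E_{k+1}\xi'$, with Ritz value $1/\mu'$, satisfies $z\cdot(\mu'-K)E_{k+1}\xi'=0$. Thus $E_{k+1}\xi'=\Pi_{\mu'}E_k\xi'$, where $\Pi_\mu$ is the $|\cdot|_\mu$-orthogonal projector with kernel $\operatorname{span}\{z\}$. The vectors $\xi'$ tend to an orthonormal eigenbasis of $K_*$, so
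$$E_{k+1}\xi=\Pi_\mu E_k\xi+o(\varepsilon)\quad\text{when }K_*\xi=\mu\xi.$$
It follows that $Q_{k+1}\le Q_k$.

For $\xi=x_k$ the projection is asymptotically a steepest descent step for $\mu-K$, preconditioned by $A_\perp$. The condition number is at most $\hat\kappa$. By Kantorovich's inequality, $Q_{k+1}(x_k)\le\big(\frac{\hat\kappa-1}{\hat\kappa+1}\big)^2Q_k(x_k)$. Therefore, whether or not $w=0$,
$$Q_m(x_k)\le Q_{k+1}(x_k)\le\eta(\hat\kappa)^2\operatorname{tr}(Q_k-Q_{k+1}).\tag{4.2}$$

Among $k+1$ orthonormal vectors, one has squared distance at least $1/(k+1)$ from a given $k$-dimensional subspace. So the distance $d_k$ of $x_k$ from the span of its predecessors satisfies $d_k^2\ge1/(k+1)$. Let $X$ have columns $x_k$. The squared norm of row $i$ of $X^{-1}$ is the Gram determinant of $\{x_k\}_{k\ne i}$ divided by that of all the $x_k$. It is therefore at most $\prod_{k\ge i}d_k^{-2}\le m!/i!$, and $\|X^{-1}\|^2\le\mathrm e\,m!$. By (4.2),
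$$\operatorname{tr}Q_m\le\|X^{-1}\|^2\sum_kQ_m(x_k)\le\mathrm e\,m!\,\eta(\hat\kappa)^2\operatorname{tr}(Q_0-Q_m).$$
This contradicts the choice of the sweeps. ∎

**Corollary 4.3.** *For $m\ge3$, let $a_m^*$ be the infimum of the constants $a_m$ for which (1.2) holds, in the sense of §1, with some $b_m\ge0$, $\alpha$ and $\nu$. Then*
$$10^{-m}\,m!\le\tfrac14\Phi_m\le a_m^*\le m!.$$

*Proof.* Compare (1.2) with (4.1), letting $l\to\infty$ and $\varepsilon\to0$. With $\gamma=1-\lambda_0/\lambda_m$ we obtain
$$\gamma^{-1}(a_m\kappa+b_m/\gamma)\ge1+\eta(\kappa)^2\Phi_m.$$
Letting $\gamma\to1$ and $\kappa\to\infty$ gives $a_m\ge\Phi_m/4$.

Conversely, $\eta(\hat\kappa)^2\le(\hat\kappa-1)/4$, so $1+\mathrm e\,m!\,\eta(\hat\kappa)^2\le(\mathrm e/4)\,m!\,\hat\kappa$. Since $\mathrm e<4$, theorem 4.2 with small $\delta$ gives $\Delta_{l+1}\le q\Delta_l$, with $a_m=m!$ and $b_m=0$, once $\Delta_l\le\varepsilon_0$. By the published estimate $\Delta_l\le\nu^l\Delta_0\le\nu^lm\lambda_m$, this holds for all $l\ge l_0$, where $l_0$ depends only on the permitted parameters. The choice $\alpha=\nu^{-l_0}$ covers the earlier sweeps. ∎

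## 5. An example of prolonged stagnation

Theorem 4.1 concerns one sweep. We now show that ill-conditioned selections can recur in many consecutive sweeps. This example uses the freedom, left open in the definition of SER, to choose the Ritz vectors for a multiple Ritz value. A *Ritz convention* assigns to each subspace an orthonormal basis of Ritz vectors, in ascending order of Ritz values. In particular, the basis cannot change unless the subspace does.

**Theorem 5.1.** *For each $\kappa>1$ there is $c>0$ such that, for all large $m$, there are a problem (1.1) with this $\kappa$, a subspace $I^0$, a Ritz convention and a run of the maximal-angle procedure with*
$$\lambda_0=1,\qquad \lambda_1>1.9,\qquad \lambda_{m-1}(I^0)<3.1,\qquad \lambda_m=4,$$
*for which $\lambda_0(I^n)>1.9$ throughout the first $\lfloor cm\rfloor$ sweeps.*

*Proof.* Put $L=\lfloor cm\rfloor$ and $d=m-5L-2$. The problem and $I^0$ are direct sums of blocks. In each block the spectrum of $A$ lies in $[1,\kappa]$, and all unwanted eigenvalues equal 4.

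*(a) The main block.* In $\mathbb R^n$ use (3.5) with $c_k=3/5$ and $s_k=4/5$. Put
$$S=y_{n-1}y_{n-1}^T+\varepsilon^2ww^T,\qquad w=\sum_{i\ge1}\Omega^ix_i.$$
For $k\ge1$ the range of $S_k$ is spanned by $y_k$ and $\sum_{1\le i\le k}\Omega^ix_i$. Take $\Omega$ large and then $\varepsilon$ small. The two positive eigenvalues of $S_k$ then have eigenvectors arbitrarily close to $x_k$ and $y_k$, in ascending order. The kernel is close to $\operatorname{span}\{x_1,\dots,x_{k-1}\}$, so (i) holds.

Write $S=YY^T$, where $Y$ has two columns. Since $Y^T\bar x_k\neq0$, small successive changes of the rows of $Y$ secure (ii) and keep the rank equal to two. Lemma 3.3 now gives an ideal sweep with $\dim\ker S=n-2$.

Start with the empty run on $\mathbb R^d$ and apply lemma 3.2 with these ideal sweeps, for $n=d+2,d+4,\dots,d+2L$. At each application insert the following steps:

- immediately after the new first sweep, one *extra step* on the top eigenvector of $S$;
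- in each later sweep, just before its extra step, steps on the two eigenvectors of $S$ outside $\ker S$, in ascending order.

Apply lemma 3.1 with the eigenvalues 2 and 4. This gives a block with $d+2L$ Ritz values, all close to 2, and a prescribed run on it.

In sweep $j=0,\dots,L-1$ put $n=d+2(L-j)$. In suitable orthonormal coordinates, and with errors as small as we wish, the run selects $e_0,x_1,\dots,x_{n-1}$. It then selects $2j$ orthonormal vectors orthogonal to these, and finally $y=y_{n-1}$. At step $k$, $1\le k<n$, the $k+1$ lowest Ritz vectors span $e_0,\dots,e_k$ and include $x_k$ and $y_k$. Thereafter the $n$ lowest span $e_0,\dots,e_{n-1}$ and include $y$.

Let $\vartheta_j$ be the Ritz value of $x_1$ when it is selected. It is then the smallest Ritz value of the block, and so lies strictly below the smallest one at the start of the sweep.

*(b) The other blocks.* A *seed* is a one-vector iteration in $\mathbb R^3$ with
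$$A=\operatorname{diag}(1,1,\kappa),\qquad K=\tfrac14\mathrm{Id}+be_0e_0^T,$$
started from $(1,E_0)$, where $E_0=(1,1)/400$. By (3.2) with $\Lambda=0$ and $t=1$, its iterates $(1,E_i)$ do not depend on $b>0$. The angle between any two of them is less than $0.01$.

Put $\kappa_i=(\kappa+|E_i|^2)/(1+|E_i|^2)$, an increasing sequence in $(1,\kappa]$. The slopes $\sigma_i$ of $E_i$ satisfy $\sigma_{i+1}=-1/(\kappa_i\sigma_i)$, so $\sigma_{i+2}=\sigma_i\kappa_i/\kappa_{i+1}$. Hence $|\sigma_i|$ stays in a compact subset of $(0,\infty)$, and $|E_{i+1}|/|E_i|$ in a compact subset of $(0,1)$. The angle $\delta_j$ between iterates $j$ and $j+1$ is therefore at least $c_1^{j+1}$, with $c_1=c_1(\kappa)>0$. For small $c$ and large $m$ we thus have
$$\tfrac{15}{64}(5/4)^d\sin\delta_j\ge10\qquad(j<L).\tag{5.1}$$

For each $j<L$ add:

- a seed $p_j$, with $b$ chosen so that its Ritz value after $j$ steps is $\vartheta_j$;
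- a seed $q_j$, whose Ritz value after $j$ steps is 3;
- an exact eigenvector $f_j$ with eigenvalue $\vartheta_j$.

Add also an exact eigenvector $f$ with eigenvalue 3. Finally add a block with $A=\mathrm{Id}$, $K=\operatorname{diag}(1,1/4)$ and Ritz vector $h=(1,\sqrt8)/3$. Its Ritz value is 3, and its wanted eigenvalue is 1.

There are now $m$ Ritz vectors, and the stated spectral conditions hold. All other blocks have eigenvalues above $1.9$. It remains to exhibit $L$ sweeps in which $h$ is never relaxed.

*(c) The order of the candidates.* Selecting a combination of a Ritz vector of one block and an exact eigenvector with the same Ritz value simply performs a step in that block. In sweep $j$ we divide the blocks into groups:

- $G_1$, consisting of $p_j$, $f_j$ and the main block;
- $G_2$, consisting of $q_j$, $f$ and $h$;
- one-vector groups for everything else.

Each selected vector will lie in one group, so distances from the span $H$ of the selected vectors can be computed within groups.

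Suppose a step is made in a group with $i$ candidates. By interlacing, its new $(i+2)$th lowest Ritz value is at least its old $(i+1)$th. Ordering equal Ritz values with existing candidates first, we see that at each step one group gains a candidate and no group loses one.

When a one-vector group gains its candidate, that vector is at distance 1 from $H$, and we select it. Afterwards its distance is below $0.01$. In particular, $p_j$ and $q_j$ have made exactly $j$ steps when sweep $j$ begins. Note also that $G_1$ gains all its candidates before $G_2$ gains any.

*(d) The remaining steps of sweep $j$.* We calculate with the limiting vectors of (a). The comparisons affected by this are strict, with margins determined by the $\delta_j$ and $m$, so we may take the errors in (a) small enough. Write $p=p_j$, $q=q_j$ and $\delta=\delta_j$, and use a prime for the next unit iterate. Let $p=p'\cos\delta+u\sin\delta$, with $u$ a unit vector orthogonal to $p'$.

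1. Take $(12f_j+5p)/13$ as the first Ritz vector of $G_1$. It is at distance 1, and we select it.

2. Now $p'$ is at distance at least $12/13$, and $f_j$ is at distance $5/13$. So $p'$ is selected.

3. The vector $e_0$ of the main block is at distance 1 and is selected.

4. Now $x_1$ and $f_j$ have the same Ritz value. Take the basis $(4x_1+3f_j)/5$, $(3x_1-4f_j)/5$. The first vector is at distance at least $16/25$, the second at most $12/25+\delta$, and $y_1$ is at distance $3/5$. So the first is selected.

5. Suppose the main block has made its steps $0,\dots,k$, where $k\ge1$. Apart from $p'$, the part of $H$ in $G_1$ is the hyperplane of $\operatorname{span}\{u,f_j,e_0,\dots,e_k\}$ with normal
$$v_k=u+\sin\delta\,\Big(-\tfrac5{12}f_j+\tfrac5{16}x_1+\tfrac{15}{64}\big(-\tfrac54\big)^{k-1}y_k\Big).$$
Put $\chi_k=|y_k\cdot v_k|/|v_k|<1$. For $k<n-1$, the squared distances of $x_{k+1}$ and $y_{k+1}$ are $(16+9\chi_k^2)/25$ and $(9+16\chi_k^2)/25$. All other candidates are within $0.01$ of $H$. So $x_{k+1}$ is selected.

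6. The next $2j$ vectors of the main block are at distance $1>\chi_{n-1}$ and are selected in turn. The vector $y$ remains at distance $\chi_{n-1}$, which exceeds $0.99$ by (5.1).

7. In $G_2$ take the ordered basis $(12f+5q)/13$, $(5f-12q)/13$, $h$. The first vector is at distance 1 and is selected.

8. Take the ordered basis $q',f,h$. The candidates $q'$ and $f$ are at distances below $0.93$, so $y$ is selected. This is the extra step prescribed in (a). After it, every candidate in $G_1$ is within $0.01$ of $H$.

9. Take the basis $q'$, $(f\pm h)/\sqrt2$. The last two vectors are at distance $\sqrt{97}/13<12/13$, so $q'$ is selected.

Only seeds remain to be selected in this sweep. The main block has followed its prescribed run, and $h$ has not been relaxed.

Every change of basis above can be made immediately after a step with non-zero residual. For items 1 and 7 we use the last step of the preceding sweep, or the initial choice. Such steps strictly decrease $\Delta$, so no subspace recurs once it has been left. Keeping the ordered basis fixed across steps with zero residual, we obtain a Ritz convention. ∎

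**Corollary 5.2.** *Suppose that $\lambda_0(I^{lm})-\lambda_0\le C_m\rho^l$, with $\rho<1$ independent of $m$, for all problems with the parameters of theorem 5.1 and all resolutions of ties. Then $C_m\ge0.9\,\rho^{-\lfloor cm\rfloor}$ for large $m$.*

## Epilegomena

The estimate of Ovtchinnikov & Xanthis is insensitive to the distances between the eigenvalues of a cluster, but it must be very sensitive to their number: $\log a_m^*=m\log m+O(m)$. A one-sweep estimate of the form (1.2) with polynomial constants therefore requires a different selection procedure.

Our examples are worst cases in exact arithmetic, with widely separated scales, and they do not conflict with the good behaviour observed for small clusters. Theorem 4.1 does not assert a factorially slow average rate. We have not determined the exponential factor in $a_m^*/m!$, nor whether the stagnation of §5 can occur without multiple Ritz values.
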